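\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{fullpage,times,amsmath,amsthm,amssymb}

\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\werm}{\hat{w}}
\newcommand{\lle}{\preccurlyeq}
\newcommand{\gge}{\succcurlyeq}
\DeclareMathOperator{\sym}{sym}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{More Machines, Fewer Rounds:\\ Optimal Communication for Distributed Stochastic Quadratics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a Newton-type method for minimizing an average of quadratic losses with condition number $\kappa$, when each of $m$ machines holds $n$ i.i.d.\ examples in dimension $d$. The best earlier guarantees need $\sqrt{\kappa/n}\,\log(1/\epsilon)$ communication rounds, multiplied by logarithmic factors. Our method needs $\Ocal(1+\sqrt{\kappa/(n\log m)}\,\log(1/\epsilon))$ rounds, provided that $m$ is at least polylogarithmic in $d$ and $\log m\le n\le\kappa\log m$. Adding machines therefore reduces the number of rounds, even though no machine holds more data. We prove a lower bound for linear-span methods that matches this rate up to a constant factor over a wide range of parameters. The analysis also sharpens the guarantee for the original DANE algorithm.
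\end{abstract}

\section{Introduction}

Suppose that $N=nm$ examples are drawn independently from a distribution $\mathcal{D}$, and that machine $i\in\{1,\dots,m\}$ stores $n$ of them, $z_i^1,\dots,z_i^n$. The machines must jointly approximate
\begin{equation}\label{eq:erm}
\werm=\arg\min_{w\in\reals^d}\hat F(w),\qquad \hat F(w)=\frac1N\sum_{i,j}f(w,z_i^j).
\end{equation}
Throughout, $f(\cdot,z)$ is quadratic, its Hessian satisfies $\lambda\lle A(z)\lle L$ with $\lambda>0$, and $\kappa=L/\lambda$. In one \emph{round}, each machine contributes a vector in $\reals^d$ and all receive the average. We count the rounds needed to go from a starting point $w^{(0)}$ to an \emph{$\epsilon$-accurate} point, meaning a $w$ with
\[
\hat F(w)-\hat F(\werm)\le\epsilon\,\big(\hat F(w^{(0)})-\hat F(\werm)\big).
\]
For an additive error $\epsilon'$, take $\epsilon=2\epsilon'/(L\norm{w^{(0)}-\werm}^2)$.

\paragraph{DANE} The method of \citet{SSZ14} multiplies the gradient of $\hat F$ by the average of the regularized inverses of the local Hessians. Their main theorem shows that, with probability $1-\delta$, it needs
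\begin{equation}\label{eq:dane}
\Ocal\Big(\Big(1+\frac{\kappa^2}{n}\log\frac{dm}{\delta}\Big)\log\frac1\epsilon\Big)
\end{equation}
rounds, where we have made the additive $1$ explicit.

\paragraph{Statistical Preconditioning} Preconditioning with a single machine and accelerating replaces $\kappa^2/n$ by $\sqrt\kappa/n^{1/4}$ \citep{ZX15,YL20}. \citet{HXBBM20} compared the local and global Hessians multiplicatively and obtained
\begin{equation}\label{eq:spag}
\Ocal\Big(\Big(1+\sqrt{\frac{\kappa\log(d/\delta)}{n}}\Big)\log\frac1\epsilon\Big).
\end{equation}
Their statement is for ridge regression, but the argument covers our setting. It is the closest predecessor of our upper bound.

\paragraph{Variance Reduction and Lower Bounds} For general smooth convex losses and in any dimension, \citet{LLMY15} achieve $\Ocal((1+\sqrt{\kappa/n})\log(2+\kappa/n)\log(1/\epsilon))$ rounds when the machines also store a second, resampled data set. The sample-reuse technique of \citet{JKSW25} gives the same trade-off between stored examples and full gradients, up to logarithms. \citeauthor{LLMY15} also prove a lower bound of order $\sqrt{\kappa/(n\log^3m)}\log(1/\epsilon)$ for randomly distributed data, under a span assumption modeled on \citet{AS15}. So only logarithmic factors were left to determine. A similar gap appears in the recent work of \citet{NDDG26} on the related problem of minimizing the population risk under interpolation. For quadratics, their bounds differ by a factor of $\log^2m$ in the risk, which is $\log m$ in the number of rounds. In none of these upper bounds does the communication term decrease with $m$, so the logarithms in the lower bounds could have been artifacts of the proofs.

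\paragraph{Bias Correction} Averaging over machines removes variance but leaves bias. Existing corrections use subsampling \citep{ZDW13}, determinantal weights \citep{DM19}, shrinkage \citep{ZP23} or Richardson--Romberg extrapolation \citep{MDDSM25}. We use a correction whose order grows with $m$, and we build it from two known ideas. Products of independent Hessian estimates are unbiased for matrix powers, as in \citet{ABH17}. Unbiased estimation of a Chebyshev-type polynomial of logarithmic degree can enlarge the effective sample size by a logarithmic factor, as in support size estimation \citep{WY19}.

\paragraph{Our Results} Let $\gamma=\min\{n,\log m\}$ and $\ell=\log(8dm/\delta)$. We show that if $m\ge\ell^4$, then
\begin{equation}\label{eq:ours}
\Ocal\Big(1+\Big(\sqrt{\frac{\kappa}{n\gamma}}+\frac1\gamma\Big)\log\frac1\epsilon\Big)
\end{equation}
rounds suffice with probability $1-\delta$ (Theorems \ref{thm:main} and \ref{thm:well}). For $\kappa\ge n/\gamma$, this improves the coefficient of $\log(1/\epsilon)$ in \eqref{eq:spag} by a factor of order at least $\sqrt{\gamma\log(d/\delta)}$. Theorem \ref{thm:main} also covers smaller $m$, and is never worse in order than \eqref{eq:spag}. Theorem \ref{thm:lower} shows that the term $\sqrt{\kappa/(n\gamma)}\log(1/\epsilon)$ is necessary for linear-span methods. All our results concern quadratic losses. They address the order of the round complexity, and the numerical constants in the proofs are large.

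\paragraph{Notation} We write $\Sigma=\E A(z)$ and $H=\nabla^2\hat F$, and $H_i$ is the average Hessian on machine $i$. Norms are Euclidean or spectral, $\lle$ is the semidefinite order, and $\sym(X)=(X+X^\top)/2$. In matrix expressions a scalar stands for that multiple of $I$. Logarithms are natural, $\delta\in(0,1)$ and $\epsilon\in(0,1/2]$. Hidden constants are universal unless stated otherwise.

\section{A Lower Bound on the Number of Rounds}\label{sec:lower}

We first identify the rate to aim for. Take $w^{(0)}=0$, and call a subspace of $\reals^d$ \emph{$i$-closed} if it is invariant under each of $A(z_i^1),\dots,A(z_i^n)$. Let $V_i^{(0)}$ be the smallest $i$-closed subspace containing the gradients $\nabla f(0,z_i^j)$, $j\le n$. Let $V_i^{(t)}$ be the smallest $i$-closed subspace containing $V_1^{(t-1)}+\dots+V_m^{(t-1)}$. A \emph{$T$-round span method} is a procedure whose output lies in some $V_i^{(T)}$.

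Such a method may take any number of gradient or exact proximal steps on any subsets of the local data. It may send any number of vectors in a round, and its coefficients may depend on the whole sample. The class contains DANE, preconditioned conjugate gradients as in \citet{ZX15}, consensus ADMM, local SGD, and the methods of this paper. It is a variant of the class of \citet{AS15}: we allow access to individual examples, but we do not allow multiplication by arbitrary diagonal matrices.

\begin{theorem}\label{thm:lower}
There are universal constants $c,C,\epsilon_0>0$ with the following property. Let $m\ge3$, $\epsilon\le\epsilon_0$ and $Cn/\gamma\le\kappa\le N/\log(1/\epsilon)$, and set
\[
T_*=c\sqrt{\frac{\kappa}{n\gamma}}\,\log\frac1\epsilon .
\]
There is an integer $d_0$, with $\log d_0=\Ocal((1+T_*)\log^2(N/\epsilon))$, such that for every $d\ge d_0$ some stochastic quadratic problem on $\reals^d$ with $L/\lambda=\kappa$ has this property: with probability at least $3/4$ over the sample, no span method with $T\le T_*-1$ rounds outputs an $\epsilon$-accurate point.
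\end{theorem}

The bound of \citet{LLMY15} counts how many links of a chain the luckiest machine can uncover in a round. Our hard problem has no chain. Its Hessians are diagonal with Bernoulli entries, and each coordinate has its own mean $p$. After $T$ rounds, a coordinate of the output is a sum of terms that each involve at most $T+1$ machines. We show that its expectation is then close to a polynomial in $p$ of degree about $T\gamma$ on the interval $[0,\gamma/2n]$. Such a polynomial resolves features of width about $1/(T^2n\gamma)$ near $0$, whereas an accurate solution must resolve width $1/\kappa$. Appendix \ref{app:lower} gives the proof.

\section{A Polynomial Extension of DANE}\label{sec:alg}

The method has two parameters, a degree $k\in\{1,\dots,n\}$ and a regularizer $\nu>0$. Machine $i$ forms $k$ disjoint blocks of $b=\lfloor n/k\rfloor$ examples, with average Hessians $H_{i1},\dots,H_{ik}$. Put
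\[
Q_{ij}=\nu(H_{ij}+\nu)^{-1}.
\]
Computing $Q_{ij}v$ means minimizing $\frac12u^\top H_{ij}u+\frac\nu2\norm{u-v}^2$ over $u$, which is a DANE-type local problem on one block. With $U_k$ the Chebyshev polynomial of the second kind, define coefficients $a_1,\dots,a_k$ by
\begin{equation}\label{eq:phi}
\varphi_k(q)=\sum_{j=1}^ka_jq^{j-1}=\frac{1}{1-q}\left(1-\frac{U_k(\sqrt q)^2}{(k+1)^2}\right).
\end{equation}
Our preconditioner is
\begin{equation}\label{eq:P}
P=\frac1m\sum_{i=1}^mM_i,\qquad M_i=\frac1\nu\sum_{j=1}^ka_j\sym(Q_{i1}Q_{i2}\cdots Q_{ij}).
\end{equation}
By Horner's rule, $M_iv$ costs at most $2k$ block solves, and no matrix has to be formed or sent. Figure \ref{fig:alg} uses $P$ inside conjugate gradients.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.9\linewidth}
\begin{center}\textbf{\texttt{Procedure PolyDANE}}\end{center}
\textbf{Parameters}: degree $k$, regularizer $\nu$\\
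\textbf{Initialize}: $g_0=\nabla\hat F(w^{(0)})$, \ $y_0=\frac1m\sum_iM_ig_0$, \ $v_0=-y_0$\\
\textbf{Iterate}: for $t=0,1,\dots$, while $g_t\ne0$\\
\hspace*{1.5em}Average $h_t=\frac1m\sum_iH_iv_t$ \hfill(one round)\\
\hspace*{1.5em}Set $\eta_t=\inner{g_t,y_t}/\inner{v_t,h_t}$, \ $w^{(t+1)}=w^{(t)}+\eta_tv_t$, \ $g_{t+1}=g_t+\eta_th_t$\\
\hspace*{1.5em}Average $y_{t+1}=\frac1m\sum_iM_ig_{t+1}$ \hfill(one round)\\
\hspace*{1.5em}Set $v_{t+1}=-y_{t+1}+v_t\inner{g_{t+1},y_{t+1}}/\inner{g_t,y_t}$
\end{minipage}}
\caption{Conjugate gradients with the preconditioner \eqref{eq:P}.}
\label{fig:alg}
\end{figure}

For $k=1$ we have $\varphi_1=1$, so $P=\frac1m\sum_i(H_i+\nu)^{-1}$ is the DANE preconditioner. Increasing $k$ has two opposing effects. Smaller blocks force a larger regularizer, $\nu\approx kL/n$. On the other hand, a polynomial of degree $k$ in a resolvent with regularizer $\nu$ can imitate a resolvent with regularizer $\nu/k^2\approx L/(nk)$. The net gain is a factor of $k$. The cost is that the coefficients $a_j$ are exponential in $k$, so a single $M_i$ is very noisy and need not be positive definite. Averaging over $m$ machines absorbs this noise for $k$ up to a constant times $\log m$.

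\section{PolyDANE for Stochastic Quadratics}\label{sec:upper}

We study the mean of $P$ in Section \ref{sec:mean}, and its fluctuations and the resulting rate in Section \ref{sec:rate}. Section \ref{sec:well} treats well-conditioned problems, and Section \ref{sec:reg} compares the upper and lower bounds.

\subsection{The Expected Preconditioner}\label{sec:mean}

Making each block Hessian close to $\Sigma$ with high probability would cost a factor $\log d$ in $\nu$. We only need to control the expected resolvent, and this does not involve the dimension.

\begin{lemma}\label{lem:res}
Let $\hat H$ be the average of $b$ i.i.d.\ matrices $0\lle A_j\lle L$ with mean $\Sigma$. If $\nu\ge L/b$, then
\[
(\Sigma+\nu)^{-1}\lle\E(\hat H+\nu)^{-1}\lle(\Sigma/2+\nu)^{-1}.
\]
\end{lemma}

\citet[Lemma 2]{MR22} prove a closely related trace inequality for rank-one matrices. For us it is essential that $\nu$ has the same coefficient on both sides. The expected resolvent is then exactly $(\Sigma'+\nu)^{-1}$ for some $\Sigma/2\lle\Sigma'\lle\Sigma$. When we extrapolate to a smaller regularizer, the inversion bias is not amplified, since it only replaces $\Sigma$ by $\Sigma'$. The extrapolation itself rests on the following estimate.

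\begin{lemma}\label{lem:poly}
The coefficients in \eqref{eq:phi} satisfy $\sum_j|a_j|\le6^k/4$. Moreover, for $\sigma\ge0$, $q=\nu/(\sigma+\nu)$ and $\mu=\nu/k^2$,
\[
\frac{1}{8(\sigma+\mu)}\le\frac{q\,\varphi_k(q)}{\nu}\le\frac{2}{\sigma+\mu}.
\]
\end{lemma}

Both lemmas are proved in Appendix \ref{app:mean}. Let $Q=\E Q_{ij}=\nu(\Sigma'+\nu)^{-1}$. The blocks are independent, so $\E P=Q\varphi_k(Q)/\nu$. Applying Lemma \ref{lem:poly} to the eigenvalues of $\Sigma'$, and then using $\Sigma/2\lle\Sigma'\lle\Sigma$, we get
\begin{equation}\label{eq:EP}
\tfrac18(\Sigma+\mu)^{-1}\lle\E P\lle4(\Sigma+\mu)^{-1}\qquad\text{whenever }\nu\ge L/b .
\end{equation}

\subsection{Convergence Rate}\label{sec:rate}

With enough machines, $P$ itself obeys a similar bound.

\begin{lemma}\label{lem:conc}
Let $\nu=sL/b$ with $1\le s\le\ell$, and let $\mu=\nu/k^2$. If $sm\ge(500\cdot6^k\ell)^2$, then with probability at least $1-\delta$,
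\begin{equation}\label{eq:sandwich}
\tfrac1{32}(H+\mu)^{-1}\lle P\lle8(H+\mu)^{-1}.
\end{equation}
\end{lemma}

The proof, in Appendix \ref{app:conc}, uses the fact that the inner factors of $Q_{i1}\cdots Q_{ij}$ are contractions. Only the two outer factors need a tail bound, however long the product is. Taking $k$ as large as the lemma allows gives the main theorem.

\begin{theorem}\label{thm:main}
For any $n,m,d$, let
\[
\Gamma=\max\Big\{\frac1\ell,\ \min\Big\{n,\ \log\Big(1+\frac m{\ell^2}\Big)\Big\}\Big\}.
\]
There are $k$ and $\nu$, depending only on $n,m,\ell,L$, such that with probability at least $1-\delta$, simultaneously for all $w^{(0)}$ and $\epsilon$, PolyDANE reaches an $\epsilon$-accurate point within
\[
\Ocal\Big(\Big(1+\sqrt{\frac{\kappa}{n\Gamma}}\Big)\log\frac1\epsilon\Big)
\]
rounds.
\end{theorem}

If $m\ge\ell^{2+\alpha}$ for a fixed $\alpha>0$, then $\Gamma$ is of order $\gamma=\min\{n,\log m\}$. The bound is always at least as good as \eqref{eq:spag}: either $m\ge\ell^2$ and $\Gamma\ge\log2$, or $m<\ell^2$ and $1/\Gamma\le\ell=\Ocal(\log(2d/\delta))$. The case $k=1$ also improves \eqref{eq:dane} for the original algorithm, including its averaging step.

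\begin{corollary}\label{cor:dane}
With step size $1/8$ and a suitable regularizer, with probability at least $1-\delta$, DANE reaches an $\epsilon$-accurate point within
\[
\Ocal\Big(\Big(1+\frac\kappa n\min\Big\{\ell,\ 1+\frac{\ell^2}{m}\Big\}\Big)\log\frac1\epsilon\Big)
\]
iterations. For $m\ge\ell^2$, this is $\Ocal((1+\kappa/n)\log(1/\epsilon))$.
\end{corollary}

Appendix \ref{app:main} proves both statements.

\subsection{Well-Conditioned Problems}\label{sec:well}

When $\kappa\ll n\gamma$, Theorem \ref{thm:main} still asks for $\log(1/\epsilon)$ rounds, because $\Sigma'$ matches $\Sigma$ only up to a constant factor. We can remove this bias by replacing the resolvents with products of single-example gradient steps, whose expectations are exact functions of $\Sigma$. (\citet{NDDG26} use this identity without extrapolation.) The resulting estimate is too noisy in directions of high curvature, so we handle those directions with a constant number of ordinary preconditioned steps. The construction and proof are in Appendix \ref{app:well}.

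\begin{theorem}\label{thm:well}
If $m\ge\ell^4$, there is a span method, averaging one vector per round, which with probability at least $1-\delta$ reaches an $\epsilon$-accurate point within the number of rounds in \eqref{eq:ours}.
\end{theorem}

For $\kappa\ll n$, the analyses of \citet{SSZ14} and \citet{LLMY15} reduce the error by at best a fixed power of $n/\kappa$ per round. Theorem \ref{thm:well} reduces it by a factor $\exp(\Omega(\min\{\sqrt{n\gamma/\kappa},\gamma\}))$ per round. This is faster as long as $\log(n/\kappa)\ll\gamma$, and we claim no improvement beyond that point.

\subsection{Optimality and Regularized Objectives}\label{sec:reg}

Our upper bounds weaken as $d$ grows, and the lower bound needs $d$ to be large. The dimension $d_0$ in Theorem \ref{thm:lower} is small enough for them to meet.

\begin{corollary}\label{cor:tight}
Fix $\alpha\in(0,1)$ and let $m$ be sufficiently large in terms of $\alpha$. Suppose that
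\[
Cn/\gamma\le\kappa\le nm^{1-\alpha},\qquad\epsilon\le\epsilon_0,\qquad\log(N/\epsilon)\le m^{\alpha/20},\qquad d_0\le d\le d_0^2 .
\]
Let $T$ be the fewest rounds in which a span method can be $\epsilon$-accurate, with probability at least $3/4$, on every problem with these parameters. Then, with constants depending only on $\alpha$,
\[
1+T=\Theta\left(1+\sqrt{\frac{\kappa}{n\min\{n,\log m\}}}\,\log\frac1\epsilon\right).
\]
\end{corollary}

The proof is in Appendix \ref{app:tight}. In regularized learning, the standard choice $\lambda=\Theta(1/\sqrt N)$ gives $\kappa=\Theta(\sqrt{nm})$, if $L$ and the other problem constants are fixed. Then \eqref{eq:dane} becomes $\Ocal(m\ell\log(1/\epsilon))$, while \eqref{eq:ours} becomes
\[
\Ocal\Big(1+\Big(\frac{(m/n)^{1/4}}{\sqrt\gamma}+\frac1\gamma\Big)\log\frac1\epsilon\Big).
\]
For example, take $m=n$, $\kappa=\sqrt N$ and $\epsilon=1/N$. The earlier bounds for \eqref{eq:erm} quoted in the introduction are all at least of order $\log N$. Ours is $\Ocal(\sqrt{\log N})$, and Corollary \ref{cor:tight} shows that this is optimal among span methods.

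\appendix

\section{Matrix Concentration}

We use the matrix Bernstein inequality \citep[Theorem 1.4]{Tropp12}. If the $X_j$ are independent, centered, symmetric $d\times d$ matrices with $\norm{X_j}\le R$ and $\norm{\sum_j\E X_j^2}\le v$, then $\Pr(\norm{\sum_jX_j}\ge u)\le2d\exp\big(-\frac{u^2/2}{v+Ru/3}\big)$.

Let $Y_1,\dots,Y_r$ be i.i.d.\ with $0\lle Y_j\lle R$ and $\E Y_j\lle I$. Then $\norm{Y_j-\E Y_j}\le R$ and $\E(Y_j-\E Y_j)^2\lle\E Y_j^2\lle R$, so
\begin{equation}\label{eq:bern}
\Pr\Big(\Big\|\frac1r\sum_jY_j-\E Y_1\Big\|\ge t\Big)\le2d\exp\Big(-\frac{t^2r}{3R}\Big)\qquad(0<t\le1).
\end{equation}
Taking $Y_j=(\Sigma+\rho)^{-1/2}A(z_j)(\Sigma+\rho)^{-1/2}$ with $\rho\ge0$, we find that the average $\hat H$ of $r$ sample Hessians satisfies
\begin{equation}\label{eq:mult}
(1-t)(\Sigma+\rho)\lle\hat H+\rho\lle(1+t)(\Sigma+\rho)
\end{equation}
except with probability $2d\exp(-t^2r(\lambda+\rho)/(3L))$.

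\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

The argument follows the outline of the polynomial method \citep{BBCMW01}. Its degree reduction step is a low-degree likelihood ratio computation \citep{Hop18}, carried out at a complex parameter.

\subsection{The Construction}

Rescale so that $L-\lambda=1$, that is, $\lambda=1/(\kappa-1)$. We may assume $T_*\ge1$. Set
\[
D=\lfloor T_*\rfloor,\qquad\Lambda=\log\frac1\epsilon,\qquad\bar p=\frac{\gamma}{2n}\le\frac12,\qquad\beta=\sqrt{\lambda/\bar p},\qquad a=\lambda N .
\]
Since $\kappa\ge C\ge2$, we have $\beta^2\le4n/(\gamma\kappa)$. For large $C$ and small $\epsilon_0$, the hypotheses therefore give
\begin{equation}\label{eq:params}
\beta\le2/\sqrt C\le1,\qquad D\gamma\beta\le2c\Lambda,\qquad a\ge\Lambda\ge2,\qquad1/N\le\lambda\le\bar p .
\end{equation}
Let $\pi$ be the law of $p=\bar p(1-\cos\vartheta)/2$ with $\vartheta$ uniform on $[0,2\pi]$. Then $p\ge\bar p/2$ with probability $1/2$, and
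\[
Z:=\E_\pi\frac1{\lambda+p}=\frac1{\sqrt{\lambda(\lambda+\bar p)}}\in[1,1/\lambda].
\]
Draw $p_1,\dots,p_d$ independently from $\pi$. These numbers will be fixed at the end of the proof. An example $z\in\{0,1\}^d$ has independent coordinates $z_l\sim\mathrm{Bernoulli}(p_l)$, and
\[
f(w,z)=\sum_{l=1}^d\Big(\tfrac12(\lambda+z_l)w_l^2-w_l\Big).
\]

The $l$-th coordinates of the $N$ examples form a \emph{pattern} $x^l\in(\{0,1\}^n)^m$. For a pattern $x=(x_1,\dots,x_m)$, the part $x_i$ belongs to machine $i$, $|x_i|$ is its number of ones, and $h(x)=\lambda+\frac1N\sum_i|x_i|\in[\lambda,2]$. We write $\E_p$ when the bits of $x$ are i.i.d.\ $\mathrm{Bernoulli}(p)$, and $\E=\E_\pi\E_p$. The patterns $x^1,\dots,x^d$ are i.i.d.\ from this mixture.

Let $\Fcal_t$ be the span of the functions of $x$ that depend on at most $t$ of the parts $x_i$. All gradients at $0$ equal $-(1,\dots,1)$, and a Hessian on machine $i$ multiplies coordinate $l$ by a function of $x_i^l$, the same function for every $l$. By induction, each vector in $V_i^{(t)}$ has the form $(g(x^l))_{l\le d}$, where $g$ is a sum of products of a function of $x_i$ and a member of $\Fcal_t$. So after $T\le D-1$ rounds, the output is $w=(g(x^l))_l$ for some $g\in\Fcal_D$, which may depend on the sample. With $e_g=(1-hg)^2/h$, we have
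\begin{equation}\label{eq:ratio}
\frac{\hat F(w)-\hat F(\werm)}{\hat F(0)-\hat F(\werm)}=\frac{\sum_le_g(x^l)}{\sum_l1/h(x^l)} .
\end{equation}
We bound this ratio from below, uniformly over $g\in\Fcal_D$.

\subsection{An Inequality for Polynomials}

For a polynomial $\Phi$, define
\[
(\Rcal\Phi)(p)=1-(\lambda+p)\Phi(p)-\frac{p(1-p)}N\Phi'(p).
\]

\begin{lemma}\label{lem:uni}
If $\Phi$ is a real polynomial of degree less than $J$, and $J\beta\le a/20$, then $\E_\pi\frac{(\Rcal\Phi)(p)^2}{\lambda+p}\ge\frac Z4e^{-22J\beta}$.
\end{lemma}

\begin{proof}
Write $G=\Rcal\Phi$, which has degree at most $J$, and let $\mathcal{I}=\E_\pi[G(p)^2/(\lambda+p)]$. Note that $J\le N\sqrt{\lambda\bar p}/20\le N/2$.

Let $Y>0$ have density proportional to $y^{a-1}(1+y)^{-a-N-1}$. The beta integral gives
\[
\E Y^j=\frac{a(a+1)\cdots(a+j-1)}{N(N-1)\cdots(N-j+1)}\quad(0\le j\le N),\qquad\E Y^{-1}=\frac{N+1}{a-1}.
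\]
For the monomial $p^j$ with $j<J$, we have $1-\Rcal p^j=\frac1N[(a+j)p^j+(N-j)p^{j+1}]$. This has mean zero at $p=-Y$. By linearity,
\begin{equation}\label{eq:one}
\E\,G(-Y)=1 .
\end{equation}

Next we bound $G(-y)$ for $y>0$. Let $t=t(y)\in(0,1)$ solve $t+1/t=2+4y/\bar p$. The function $\zeta\mapsto\zeta^JG(\bar p(2-\zeta-1/\zeta)/4)$ is a polynomial, so its squared modulus is subharmonic. The argument of $G$ equals $p$ at $\zeta=e^{\mathrm{i}\vartheta}$, and $-y$ at $\zeta=t$. The Poisson inequality thus gives
\[
t^{2J}G(-y)^2\le\E_\pi[G(p)^2K_y(p)],\qquad K_y(p)=\frac{1-t^2}{1-2t\cos\vartheta+t^2}=\frac{\sqrt{y(y+\bar p)}}{y+p}.
\]
We have $K_y\le(y/\lambda)K_\lambda$ if $y\ge\lambda$, and $K_y\le(\lambda/y)K_\lambda$ if $y\le\lambda$. Also $K_\lambda(p)=1/(Z(\lambda+p))$. By \eqref{eq:one} and Cauchy--Schwarz,
\[
1\le\E[t(Y)^{-2J}]\cdot\E\Big[\frac Y\lambda+\frac\lambda Y\Big]\cdot\frac{\mathcal{I}}Z .
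\]
The middle factor is $1+\frac{a+\lambda}{a-1}\le4$. For the first factor, put $u=y/\bar p$. Using $2\sqrt u\le\beta+u/\beta$ and $\beta\le1$,
\[
1/t=1+2u+2\sqrt{u(1+u)}\le1+2\sqrt u+4u\le(1+\beta)(1+5\beta y/\lambda).
\]
Since $(2J-i)/(N-i)\le2J/N$ for $0\le i<2J$, the binomial expansion yields
\[
\E\Big(1+\frac{5\beta Y}\lambda\Big)^{2J}\le\sum_{j\ge0}\frac{a(a+1)\cdots(a+j-1)}{j!}\Big(\frac{10J\beta}a\Big)^j=\Big(1-\frac{10J\beta}a\Big)^{-a}\le e^{20J\beta}.
\]
Hence $\E[t(Y)^{-2J}]\le e^{22J\beta}$, and the lemma follows.
\end{proof}

\subsection{From Few Machines to Low Degree}

\begin{lemma}\label{lem:pop}
If $c$ and $\epsilon_0$ are small enough and $C$ is large enough, then $\E e_g\ge\sqrt\epsilon Z$ for every $g\in\Fcal_D$.
\end{lemma}

\begin{proof}
Suppose that $\E e_g<\sqrt\epsilon Z$, and let $\Phi(p)=\E_pg$, a polynomial in $p$. Differentiating the Bernoulli likelihood gives $\E_p[(h-\lambda-p)g]=p(1-p)\Phi'(p)/N$, so $\Rcal\Phi(p)=\E_p[1-hg]$. By Cauchy--Schwarz, $(\Rcal\Phi)^2\le\E_ph\cdot\E_pe_g=(\lambda+p)\E_pe_g$. Therefore
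\begin{equation}\label{eq:small}
\E_\pi\frac{(\Rcal\Phi)^2}{\lambda+p}\le\sqrt\epsilon Z .
\end{equation}
Let $J=\lceil25\gamma D+3\log(1/\beta)+\Lambda\rceil$, and let $\tilde\Phi$ consist of the monomials of $\Phi$ of degree less than $J$. We claim that
\begin{equation}\label{eq:trunc}
|\Rcal\Phi-\Rcal\tilde\Phi|\le\epsilon^{1/4}\quad\text{on }[0,\bar p].
\end{equation}
If $\gamma=n$, then $\deg\Phi\le nD<J$ and the claim is trivial. So assume $\gamma=\log m$.

Since $g^2\le2e_g/\lambda+2/\lambda^2$ and $Z\le1/\lambda$, we have $\E g^2\le4/\lambda^2$. Hence some $p_0\in[\bar p/2,\bar p]$ has $\E_{p_0}g^2\le9/\lambda^2$. For complex $\zeta$ with $|\zeta|\le3\bar p$, write
\[
\Phi(\zeta)=\E_{p_0}\Big[g\prod_{i=1}^m(1+\psi(x_i))\Big],\qquad\psi(x_i)=\Big(\frac\zeta{p_0}\Big)^{|x_i|}\Big(\frac{1-\zeta}{1-p_0}\Big)^{n-|x_i|}-1 .
\]
Here $\E_{p_0}\psi=0$, and
\[
\E_{p_0}|\psi|^2=\Big(1+\frac{|\zeta-p_0|^2}{p_0(1-p_0)}\Big)^n-1\le e^{64n\bar p}=m^{32}.
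\]
Expand the product as $\sum_S\prod_{i\in S}\psi(x_i)$. These terms are mutually orthogonal, and those with $|S|>D$ are orthogonal to $\Fcal_D$. By Cauchy--Schwarz,
\[
|\Phi(\zeta)|^2\le\frac9{\lambda^2}\sum_{j\le D}\binom mjm^{32j}\le\frac9{\lambda^2}(1+m^{33})^D\le\frac9{\lambda^2}e^{34\gamma D}.
\]
By Cauchy's estimate, the coefficient of $p^j$ in $\Phi$ is at most $(3/\lambda)e^{17\gamma D}(3\bar p)^{-j}$ in absolute value. Using $1/N\le\lambda\le\bar p$ and $(j+2)3^{-j}\le2^{1-j}$, we get on $[0,\bar p]$ that
\[
|\Rcal\Phi-\Rcal\tilde\Phi|\le\frac3\lambda e^{17\gamma D}\sum_{j\ge J}\Big(\lambda+\bar p+\frac jN\Big)3^{-j}\le\frac{12}{\beta^2}e^{17\gamma D}2^{-J}\le12\cdot2^{-\Lambda}.
\]
This proves \eqref{eq:trunc} for small $\epsilon_0$.

By \eqref{eq:small} and \eqref{eq:trunc}, $\E_\pi[(\Rcal\tilde\Phi)^2/(\lambda+p)]\le4\sqrt\epsilon Z$. On the other hand, for small $c$ and large $C$, \eqref{eq:params} gives
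\[
J\beta\le50c\Lambda+3\beta\log(1/\beta)+\beta\Lambda+\beta\le\Lambda/100\le a/20 .
\]
Lemma \ref{lem:uni} then bounds the same expectation from below by $\epsilon^{0.22}Z/4$. For small $\epsilon_0$ this is a contradiction.
\end{proof}

\subsection{Passing to Finite Dimension}

To keep $d_0$ small, we first discard very unlikely patterns. Let $s_0=\lceil\log_2(100N^5/\epsilon)\rceil$. Call a part $x_i$ \emph{heavy} if $|x_i|>s_0$, and let $\Omega$ be the set of patterns with no heavy part. For $p\le\bar p$ we have $\E_p2^{|x_i|}\le e^{np}$ and $(1-p)^n\ge e^{-2np}$. Therefore
\[
\frac{\Pr_p(x_i\text{ is heavy})}{\Pr_p(x_i=0)}\le\omega:=2^{-s_0}m^{3/2},\qquad\text{and}\qquad m\omega\le\frac{\epsilon\lambda^2}{100}.
\]
Let $\tau$ replace each heavy part of a pattern by zeros. If $g\in\Fcal_D$, then $g'=g\circ\tau\in\Fcal_D$. On $\Omega$ we have $e_{g'}=e_g$. Off $\Omega$, the bounds $\lambda\le h\le2$ give $e_{g'}(x)\le4e_g(\tau x)/\lambda+4/\lambda^2$. For every $y\in\Omega$,
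\[
\Pr\nolimits_p(\tau x=y,\ x\notin\Omega)\le((1+\omega)^m-1)\Pr\nolimits_p(y)\le2m\omega\Pr\nolimits_p(y).
\]
Lemma \ref{lem:pop}, applied to $g'$, now gives $\sqrt\epsilon Z\le(1+8m\omega/\lambda)\E[1_\Omega e_g]+8m\omega/\lambda^2$. Since $Z\ge1$,
\begin{equation}\label{eq:light}
\E[1_\Omega e_g]\ge\sqrt\epsilon Z/4\qquad\text{for all }g\in\Fcal_D .
\end{equation}

Consider the linear space $\mathcal{V}=\{1_\Omega r/\sqrt h:r\in\Fcal_{D+1}\}$. Since $h\in\Fcal_1$, each $1_\Omega e_g$ is the square of a member of $\mathcal{V}$.

Fix $p\in[\bar p/2,\bar p]$ and condition on $\Omega$. The parts $x_i$ remain i.i.d., and each of their possible values has probability at least $q=(4n)^{-s_0}/m$. Take an orthonormal basis of the functions of one part that includes the constant $1$. At any point, the squares of its elements sum to the reciprocal of the probability of that point, which is at most $1/q$. Products over the $m$ parts with at most $D+1$ nonconstant factors form an orthonormal basis of $\Fcal_{D+1}$ restricted to $\Omega$. Hence
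\[
r(x)^2\le(1+m/q)^{D+1}\,\E_p[r^2\mid\Omega]\qquad(x\in\Omega,\ r\in\Fcal_{D+1}).
\]
Now use $\Pr_p(\Omega)\ge1/2$ and $1/N\le h\le2$, and average over $p\ge\bar p/2$. This gives
\[
\max_xv(x)^2\le R\,\E v^2\quad\text{for all }v\in\mathcal{V},\qquad R=8N(1+m/q)^{D+1}.
\]
Note that $\log R=\Ocal((D+1)\log^2(N/\epsilon))$.

Let the vector $u(x)$ list the values at $x$ of an orthonormal basis of $\mathcal{V}$ under the mixture. Then $\E uu^\top=I$ and $\norm{u(x)}^2\le R$, so $\dim\mathcal{V}\le R$. Set $d_0=\lceil12R\log(16R)\rceil$, and apply \eqref{eq:bern} with $t=1/2$ to the $d\ge d_0$ matrices $u(x^l)u(x^l)^\top$. With probability at least $7/8$, we get $\frac1d\sum_lv(x^l)^2\ge\frac12\E v^2$ for all $v\in\mathcal{V}$. By \eqref{eq:light}, on this event $\frac1d\sum_le_g(x^l)\ge\sqrt\epsilon Z/8$ for all $g\in\Fcal_D$.

For the denominator of \eqref{eq:ratio}, apply Lemma \ref{lem:res} in dimension one, to $N$ Bernoulli variables with $\nu=\lambda\ge1/N$. It gives $\E_p[1/h]\le2/(\lambda+p)$. By Markov's inequality, $\frac1d\sum_l1/h(x^l)\le16Z$ with probability at least $7/8$.

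Thus, with probability at least $3/4$, the ratio \eqref{eq:ratio} is at least $\sqrt\epsilon/128>\epsilon$ for every $g\in\Fcal_D$. This probability is over both $p_1,\dots,p_d$ and the sample, so it is at least $3/4$ for some fixed choice of $p_1,\dots,p_d$. \qed

\section{Proofs of Lemmas \ref{lem:res} and \ref{lem:poly}}\label{app:mean}

\begin{proof}[Proof of Lemma \ref{lem:res}]
The left inequality follows from operator convexity of the inverse. For the right one, fix a matrix $B\gge\nu$ and let $Y=B^{-1/2}A_jB^{-1/2}/b$, so that $0\lle Y\lle I$. On $[0,1]$ we have $1/(1+y)\le1-y/2\le1/(1+y/2)$. Hence
\[
\E(I+Y)^{-1}\lle I-\tfrac12\E Y\lle(I+\tfrac12\E Y)^{-1},
\]
which is equivalent to $\E(B+A_j/b)^{-1}\lle(B+\Sigma/(2b))^{-1}$. Use this to replace the terms $A_j/b$ in $(\nu+\sum_jA_j/b)^{-1}$ by $\Sigma/(2b)$, one at a time, conditioning on the remaining terms at each step.
\end{proof}

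\begin{proof}[Proof of Lemma \ref{lem:poly}]
Let $K=k+1$ and $r(q)=U_k(\sqrt q)^2/K^2=\sum_{j=0}^kr_jq^j$, so that $r(1)=1$. The recurrence $U_{k+1}(x)=2xU_k(x)-U_{k-1}(x)$ shows that the absolute values of the coefficients of $U_k$ sum to at most $(1+\sqrt2)^k$. Hence $\sum_j|r_j|\le6^k/K^2$. Since $\varphi_k(q)=\sum_{j\ge1}r_j(1+q+\dots+q^{j-1})$, we get $\sum_j|a_j|\le k6^k/K^2\le6^k/4$.

Next write $q=\cos^2\theta$ with $0<\theta\le\pi/2$; the case $q=1$ follows by continuity. Then
\[
r(q)=\frac{\sin^2K\theta}{K^2\sin^2\theta}=\frac1{K^2}\sum_{i,j=0}^k\cos(2(i-j)\theta),\qquad\varphi_k(q)=\frac2{K^2}\sum_{i,j=0}^k\frac{\sin^2((i-j)\theta)}{\sin^2\theta}.
\]
Note that $\frac2{K^2}\sum_{i,j}(i-j)^2=k(k+2)/3$, which lies in $[k^2/3,k^2]$. From $|\sin j\theta|\le|j|\sin\theta$ and $r\ge0$ we obtain $\varphi_k(q)\le\min\{k^2,1/(1-q)\}$.

If $\theta\le\pi/(2K)$, then $|\sin j\theta|\ge\frac2\pi|j|\sin\theta$ for $|j|\le k$, so $\varphi_k(q)\ge4k^2/(3\pi^2)\ge k^2/8$. Otherwise $K\sin\theta\ge K\sin(\pi/(2K))\ge\sqrt2$, so $r(q)\le1/2$ and $\varphi_k(q)\ge1/(2(1-q))$. In both cases $\varphi_k(q)\ge\frac18\min\{k^2,1/(1-q)\}$.

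Finally, for $q=\nu/(\sigma+\nu)$,
\[
\frac q\nu\min\Big\{k^2,\frac1{1-q}\Big\}=\frac1{\max\{\sigma/k^2+\mu,\ \sigma\}}\in\Big[\frac1{\sigma+\mu},\frac2{\sigma+\mu}\Big].\qedhere
\]
\end{proof}

\section{Proof of Lemma \ref{lem:conc}}\label{app:conc}

We have $\ell\ge2$, and the hypotheses imply $k\le m$. Let $S=(\Sigma+\nu)^{1/2}$, and define
\[
W_{ij}=\frac1\nu SQ_{ij}S,\qquad X_{ij}=\frac1\nu S\sym(Q_{i1}\cdots Q_{ij})S,\qquad V_{ij}=\tfrac12(W_{i1}+W_{ij}).
\]

\paragraph{One block.} Lemma \ref{lem:res} gives $\E W_{ij}\lle2$. For $u\ge2$, apply \eqref{eq:mult} with $t=1/2$ and $\rho=u\nu/2$. On its event,
\[
H_{ij}+\nu\gge\frac2u(H_{ij}+\rho)\gge\frac1u(\Sigma+\rho)\gge\frac1u(\Sigma+\nu).
\]
Hence $\Pr(\norm{W_{ij}}>u)\le2de^{-su/24}$.

\paragraph{Products.} All the $Q_{ij}$ lie between $0$ and $I$. So for $j\ge2$ and any vector $v$,
\[
|v^\top Q_{i1}\cdots Q_{ij}v|\le\norm{Q_{i1}v}\,\norm{Q_{ij}v}\le\tfrac12v^\top(Q_{i1}+Q_{ij})v .
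\]
Thus $-V_{ij}\lle X_{ij}\lle V_{ij}$, and this also holds for $j=1$.

Fix $j$, and let $(Z_i)_{i\le m}$ be either of the i.i.d.\ sequences $(X_{ij}+V_{ij})_i$ and $(V_{ij})_i$. There are $2k$ such sequences in all. Each satisfies $0\lle Z_i\lle W_{i1}+W_{ij}$, and therefore
\[
\E Z_i\lle4,\qquad\Pr(\norm{Z_i}>u)\le4de^{-su/48}\quad(u\ge4).
\]

\paragraph{Averaging.} Let $u_0=144\ell/s$ and $Z_i'=Z_i1\{\norm{Z_i}\le u_0\}$. The probability that $Z_i'\ne Z_i$ for some $i$ in some sequence is at most $2km\cdot4de^{-3\ell}\le\delta/64$. Integrating the tail gives
\[
\norm{\E Z_i-\E Z_i'}\le(u_0+48/s)\,4de^{-3\ell}\le\frac{2\ell}{sm}.
\]
Apply \eqref{eq:bern} to $Z_i'/4$, with $R=36\ell/s$ and $t=15\ell/\sqrt{sm}\le1$. The failure probability, summed over all sequences, is at most $2k\cdot2de^{-2\ell}\le\delta/16$.

Outside these events, every sequence satisfies $\norm{\frac1m\sum_iZ_i-\E Z_1}\le62\ell/\sqrt{sm}$. Subtracting the two sequences for each $j$ gives $\norm{\frac1m\sum_iX_{ij}-\E X_{1j}}\le124\ell/\sqrt{sm}$. By Lemma \ref{lem:poly},
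\[
\norm{S(P-\E P)S}\le\frac{31\cdot6^k\ell}{\sqrt{sm}}\le\frac1{16}.
\]
Since $S^{-2}\lle(\Sigma+\mu)^{-1}$, combining this with \eqref{eq:EP} yields $\frac1{16}(\Sigma+\mu)^{-1}\lle P\lle5(\Sigma+\mu)^{-1}$.

\paragraph{From $\Sigma$ to $H$.} We have $N\mu/L\ge sm/k\ge12\ell$. By \eqref{eq:mult}, $\frac12(\Sigma+\mu)\lle H+\mu\lle\frac32(\Sigma+\mu)$ except with probability $2de^{-\ell}\le\delta/4$. A union bound, which needs no independence between $P$ and $H$, gives \eqref{eq:sandwich}. \qed

\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:dane}}\label{app:main}

Let $s_*=(3000\ell)^2/m$. We choose $k$ and $\nu=sL/b$ according to three cases.
\begin{itemize}
\item If $s_*\le1$, take $s=1$ and $k=\min\{n,\lfloor\log_6(\sqrt m/(500\ell))\rfloor\}\ge1$. Lemma \ref{lem:conc} applies, and $k=\Omega(\Gamma)$.
\item If $1<s_*\le\ell$, take $k=1$ and $s=s_*$. Lemma \ref{lem:conc} applies, and $\Gamma\le m/\ell^2=\Ocal(1/s)$.
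\item If $s_*>\ell$, take $k=1$ and $s=12\ell$. Here $m=\Ocal(\ell)$, so $\Gamma=\Ocal(1/s)$. We argue as in \citet{HXBBM20}. By \eqref{eq:mult}, except with probability $2dme^{-\ell}\le\delta$, every $H_i+\nu$ lies between $\frac12(\Sigma+\nu)$ and $\frac32(\Sigma+\nu)$. So does their average $H+\nu$. Hence $\frac13(H+\nu)^{-1}\lle P\lle3(H+\nu)^{-1}$.
\end{itemize}
In each case \eqref{eq:sandwich} holds with probability at least $1-\delta$. Since $b\ge n/(2k)$, it holds with $\mu\le2sL/(nk)=\Ocal(L/(n\Gamma))$. As $H\gge\lambda$, the eigenvalues of $H^{1/2}PH^{1/2}$ lie in
\begin{equation}\label{eq:spec}
\Big[\frac{\lambda}{32(\lambda+\mu)},\ 8\Big].
\end{equation}
Their ratio is at most $K=256(1+\mu/\lambda)=\Ocal(1+\kappa/(n\Gamma))$. With a positive definite preconditioner of this quality, conjugate gradients satisfies \citep[Chapters 6 and 9]{Saad03}
\[
\norm{H^{1/2}(w^{(t)}-\werm)}\le2\Big(\frac{\sqrt K-1}{\sqrt K+1}\Big)^t\norm{H^{1/2}(w^{(0)}-\werm)}.
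\]
Since $\hat F(w)-\hat F(\werm)=\frac12\norm{H^{1/2}(w-\werm)}^2$, it suffices to run $\Ocal(\sqrt K\log(1/\epsilon))$ iterations. The initialization and each iteration take two rounds, which proves the theorem.

For the corollary, take $k=1$ in the first case as well, so that $s=\Ocal(\min\{\ell,1+\ell^2/m\})$ in all cases. On quadratics, DANE with regularizer $\nu$ and step size $1/8$ is the iteration $w\leftarrow w-\frac18P\nabla\hat F(w)$. By \eqref{eq:spec}, each step multiplies $\norm{H^{1/2}(w-\werm)}$ by at most $1-1/K$, where now $K=256(1+s\kappa/n)$. \qed

\section{Proof of Theorem \ref{thm:well}}\label{app:well}

Let $\xi=\min\{\gamma,\sqrt{n\gamma/\kappa}\}$. We must show that $\Ocal(1+\log(1/\epsilon)/\xi)$ rounds suffice. Since $m\ge\ell^4$, we have $\Gamma\ge\gamma/2$, so Theorem \ref{thm:main} proves this whenever $\xi$ is bounded by a constant. We may therefore assume that $\xi$ exceeds a large constant. In particular $m$ is large and $\kappa\le n\gamma$.

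\paragraph{An estimate of $\Sigma^{-1}$.} Let $k=\lceil\gamma/120\rceil$, $b=\lfloor n/k\rfloor$ and $\theta=\frac12\min\{1,b/\kappa\}$. Then $10^k\le10m^{1/48}$ and $k\sqrt\theta\ge\xi/240$. The spectrum of $U=(I-\Sigma/L)^b$ lies in $[0,1-\theta]$. With $T_{2k}$ the Chebyshev polynomial of the first kind, define
\[
r(u)=\sum_{j=0}^kr_ju^j=\frac{T_{2k}(\sqrt{u/(1-\theta)})}{T_{2k}(1/\sqrt{1-\theta})}.
\]
The denominator equals $\cosh(2k\operatorname{artanh}\sqrt\theta)$. Hence $r(1)=1$ and $\norm{r(U)}\le2e^{-\xi/120}$. The nonzero coefficients of $T_{2k}$ alternate in sign and $\theta\le1/2$, so $\sum_j|r_j|\le|T_{2k}(\mathrm{i}\sqrt2)|\le(\sqrt2+\sqrt3)^{2k}\le10^k$. Set
\[
B=\frac1m\sum_iB_i,\qquad B_i=\sum_{j=1}^kr_j\,\sym\Big(\frac1L\sum_{t=0}^{jb-1}\ \prod_{l=1}^t\big(I-A(z_i^l)/L\big)\Big).
\]
Multiplying a vector by $B$ takes one round. Independence gives $\E B=\sum_jr_j(I-U^j)\Sigma^{-1}=(I-r(U))\Sigma^{-1}$. All the factors are contractions, so $\norm{B_i}\le\beta_0:=10^kn/L$.

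\paragraph{Concentration.} Let $\nu=m^{1/3}L/n$, so that $\nu\beta_0=\Ocal(m^{17/48})$. Recall that $\gamma\le\ell\le m^{1/4}$. Each of the following holds except with probability $2de^{-\ell}\le\delta/4$.
\begin{enumerate}
\item[(i)] By \eqref{eq:bern} applied to $(I+B_i/\beta_0)/2$, we have $\nu\norm{B-\E B}\le2\nu\beta_0\sqrt{3\ell/m}=\Ocal(m^{-1/48})$.
\item[(ii)] $H$ satisfies \eqref{eq:mult} with $\rho=0$ and $t=\sqrt{3\ell\kappa/N}=\Ocal(m^{-1/4})$.
\item[(iii)] $H_1$ satisfies \eqref{eq:mult} with $\rho=\nu$ and $t=\sqrt{3\ell/m^{1/3}}=\Ocal(m^{-1/24})$.
\end{enumerate}
We assume all three from now on.

\paragraph{The preconditioner.} Let $S=(H+\nu)^{1/2}$, $G=S^{-2}$, $R_1=(H_1+\nu)^{-1}$ and $E=I-SR_1S$. By (ii) and (iii), $\norm E=\Ocal(m^{-1/24})$. Define
\[
\hat G=\sum_{j=0}^9\big(I-R_1(H+\nu)\big)^jR_1=S^{-1}(I-E^{10})S^{-1},\qquad P=\hat G+\hat G(\nu+\nu^2B)\hat G .
\]
Multiplying by $H$ or by $R_1$ takes one round, so multiplying by $P$ takes $\Ocal(1)$ rounds.

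Let $P'$ be defined like $P$, with $G$ in place of $\hat G$. Since $\norm{S^{-1}(\nu+\nu^2B)S^{-1}}\le1+\nu\beta_0$,
\[
\norm{H^{1/2}(P-P')H^{1/2}}\le\norm{S(P-P')S}\le\norm E^{10}(4+3\nu\beta_0)=\Ocal(m^{-1/16}).
\]
The identity $H^{-1}=G+G(\nu+\nu^2H^{-1})G$ gives
\[
P'-H^{-1}=\nu^2G(B-\E B)G+\nu^2G(\E B-H^{-1})G .
\]
Now $\norm{\nu GH^{1/2}}^2\le\nu$, and $\nu G$ is a contraction that commutes with $H$. By (i) and (ii),
\[
\norm{H^{1/2}P'H^{1/2}-I}\le\nu\norm{B-\E B}+\norm{H^{1/2}(\E B)H^{1/2}-I}=\Ocal(m^{-1/48}+e^{-\xi/120}).
\]
Since $\xi\le\log m$ and $\xi$ is large, we conclude that $\norm{H^{1/2}PH^{1/2}-I}\le e^{-\xi/240}$. Each step $w\leftarrow w-P\nabla\hat F(w)$ therefore multiplies the suboptimality by at most $e^{-\xi/120}$, at a cost of $\Ocal(1)$ rounds. \qed

\section{Proof of Corollary \ref{cor:tight}}\label{app:tight}

We have $\kappa\le Nm^{-\alpha}\le N/\log(1/\epsilon)$, so Theorem \ref{thm:lower} gives $1+T\ge\max\{1,T_*\}$.

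For the upper bound take $\delta=1/4$. Since $d\le d_0^2$, we have $\ell=\Ocal((1+T_*)\log^2(N/\epsilon))$. If $\kappa\ge n\gamma$, then $\ell^2=\Ocal(m^{1-\alpha}\log^6(N/\epsilon))$, which is at most $m^{1-\alpha/2}$ for large $m$. Hence $\Gamma\ge\alpha\gamma/2$, and Theorem \ref{thm:main} gives the claim. If $\kappa<n\gamma$, then $\ell=\Ocal(\log^3(N/\epsilon))$, which is at most $m^{1/4}$ for large $m$. Theorem \ref{thm:well} then gives the claim, because $\kappa\ge n/\gamma$ implies $1/\gamma\le\sqrt{\kappa/(n\gamma)}$. \qed

\end{document}
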